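# The Value of Neighbors' Functions in Asynchronous Broadcast Optimization: Nearly Tight Oracle Bounds for Almost All Regular Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Zhao's FDDA method rests on the idea that a node converges faster if it also optimizes its neighbors' objectives. We measure what this idea can be worth. Let $m$ nodes minimize an average of $G$-Lipschitz convex functions over a ball of radius $R$, using subgradient oracles in unrestricted dimension. One uniformly random node broadcasts per iteration. Suppose that all closed neighborhoods have at most $s\le m/2$ nodes, or exactly $s<m$ nodes. Even if each node can query its neighbors' functions directly, every randomized protocol needs
$$\Omega\!\left(\frac{\sqrt{m(m-s)}}{s^{3/2}\,\varepsilon}\right)$$
broadcasts to reach error $\varepsilon GR$, once $\varepsilon\le c/m^3$ for an absolute constant $c$. Without this access it needs $\Omega((m/s+\sqrt m)/\varepsilon)$. On regular graphs with near-optimal spectral expansion, both bounds are attained up to factors polylogarithmic in $m/\varepsilon$, by protocols with long messages and a common iteration counter. Up to such factors, the gain on these graphs is $\sqrt s$ for $s\le\sqrt m$ and rises to $m^{3/2}$ at $s=m-1$.

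**INDEX TERMS** Asynchronous broadcast, decentralized optimization, lower bounds, overlapping data.

## I. INTRODUCTION

A wireless transmission is heard by all nearby devices, so broadcasts are a natural unit of cost for analytics in sensor networks. In FDDA [1], a node broadcasts its estimate together with a subgradient. The explanation offered in [1, Sec. V-A] is that each receiver then approximately minimizes the sum of the objectives in its neighborhood, which resembles the global objective more than its own does. Almost sure convergence is proved there, while the speedup is supported by experiments.

This leaves two questions. How fast can a method be if it learns about its neighbors only through their broadcasts? How much faster could it be if the approximation were made exact, so that every node could evaluate its neighbors' functions wherever it liked?

We prove lower bounds for both questions and nearly match them on almost all regular networks. The second question is the difficult one. Standard hard instances split a chain of hidden directions between two groups of nodes. A node that can read a function from each group uncovers the whole chain without communicating.

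## II. RELATED WORK

Random broadcast optimization was developed by Nedić [2], given proximal updates in [3], and given neighbors' subgradients in [1].

Arjevani and Shamir [4] introduced chain lower bounds for communication rounds. Scaman *et al.* [5] and Kovalev *et al.* [6] obtained optimal nonsmooth rates on worst-case fixed and time-varying networks. Tyurin and Richtárik [7] treated asynchronous stochastic optimization. In these models a node queries only its own function. Woodworth and Srebro [8] proved a $\sqrt m/\varepsilon$ lower bound for finite sums with proximal oracles.

The closest work on overlapping data is that of Lee *et al.* [9]. For smooth strongly convex problems with condition number $\kappa$ and about $s$ randomly allocated functions per machine, they obtain $\sqrt{\kappa/s}$ rounds up to logarithms. Their lower bound applies to a class of first-order methods. Zhang and Jaillet [10] exploit an assumed similarity between nonsmooth local functions. Here the functions need not be similar, the overlap is dictated by the graph, the protocol is arbitrary, and single broadcasts are counted.

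We borrow several tools. Hidden random directions, thresholds and independent two-node chains come from [8]. Our weighted flows resemble Belovs' learning graphs [11]. Our algorithm combines a local subproblem of DANE type [12] with outer acceleration, as in [9], [13].

We make three contributions:

1. A lower bound for protocols that can query their neighbors' functions, with no logarithmic loss. This is the main result, and its new ingredient is Lemma 3.
2. An asynchronous protocol that nearly attains this bound on regular graphs with near-optimal expansion.
3. The corresponding bounds without such access, adapted from [4], [8], [15], which determine the gain on those graphs up to logarithms.

## III. PROBLEM FORMULATION

The network is a connected undirected graph on a set $V$ of $m\ge2$ nodes. Write $N[j]$ for node $j$ together with its neighbors. The task is
$$\min_{x\in X}F(x),\qquad F=\frac1m\sum_{u\in V}F_u,\qquad X=\{x\in\mathbb R^n:\|x\|\le R\},$$
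where each $F_u:\mathbb R^n\to\mathbb R$ is convex and $G$-Lipschitz. These instances satisfy Assumptions 1 and 2 of [1], whose objective is $mF$.

At iteration $t$, node $i_t$ sends an arbitrary message to all its neighbors. The $i_t$ are independent and uniform. Before and after each iteration, node $j$ may request the value and minimum-norm subgradient of $F_u$ at points of $X$, for any $u\in S_j$. We compare two cases:

- **Own access:** $S_j=\{j\}$. This includes FDDA with any step sizes.
- **Neighborhood access:** $S_j=N[j]$.

A protocol may use shared randomness, the graph and the iteration number. Its number of oracle calls may be arbitrarily large, but must be bounded independently of $n$. After $k$ iterations each node outputs a point $\hat x_j\in X$.

Let $\mathcal E_{\rm own}(k)$ and $\mathcal E_{\rm nbr}(k)$ denote the infimum over protocols of the supremum, over dimensions and instances, of $\max_j\mathbb E[F(\hat x_j)-\min_XF]$. Both are nonincreasing in $k$. The letters $c,C$ denote positive absolute constants.

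## IV. ALGORITHM DESIGN

The following protocol uses neighborhood access on a regular graph with $|N[j]|=s$. Rescale so that $G=R=1$, and define
$$f_u(x)=\min_{y\in X}\Big\{F_u(y)+\frac{\|x-y\|^2}{2\varepsilon}\Big\},\qquad f=\frac1m\sum_uf_u .$$
Each $f_u$ is convex with a $(1/\varepsilon)$-Lipschitz gradient. On $X$ it satisfies $F_u-\varepsilon/2\le f_u\le F_u$ and $\|\nabla f_u\|\le1$.

Every node keeps a center $z$ and a table $p=(p_u)_{u\in V}$ with mean $\bar p$. The local solution of node $j$ is
$$x^j=\arg\min_{x\in X}\Big\{\frac1s\sum_{u\in N[j]}\big(f_u(x)-\langle p_u,x\rangle\big)+\langle\bar p,x\rangle+\frac\sigma2\|x-z\|^2\Big\}.\tag{1}$$

A *phase* lasts $2\tau$ iterations. In its first half, each broadcaster issues a report. In its second half, each broadcaster repeats all reports of the phase that it knows.

**Algorithm 1**

1. Set $x_0=z=0$.
2. For $t=1,\dots,N$:
   - Set $p=0$ and run $r$ phases. A reporting node $j$ sends $(\nabla f_u(x^j))_{u\in N[j]}$. At the end of each phase, replace each $p_u$ by the earliest report about $u$ in that phase, if there is one.
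   - Set $x_t=P_X(z-\bar p/\sigma)$ and then $z=x_t+\frac{t-1}{t+2}(x_t-x_{t-1})$.
3. Output $x_N$.

## V. INTERPRETATION OF THE BOUNDS

### A. TWO FACTORS

The main rate factors as
$$\Gamma_{\rm nbr}=\frac{\sqrt{m(m-s)}}{s^{3/2}}=\frac ms\cdot\sqrt{\frac1s-\frac1m}.$$
The first factor is roughly the wait until some receiver of a message speaks. The second is roughly the standard error of a sample of $s$ out of $m$ items. The rate for own access is $\Gamma_{\rm own}=m/s+\sqrt m$.

### B. ASSUMPTIONS AND PARAMETER SETTINGS

**Assumption 1 (lower bound):** Either $|N[j]|\le s\le m/2$ for all $j$, or $|N[j]|=s<m$ for all $j$.

**Assumption 2 (upper bound):** $|N[j]|=s<m$ for all $j$, and the adjacency matrix $\mathbf A$ satisfies
$$\beta:=\big\|(\mathbf I+\mathbf A)/s-\mathbf 1\mathbf 1^T/m\big\|_2\le0.99 .$$

The squared Frobenius norm of this matrix is $m/s-1$, so $\beta^2\ge1/s-1/m\ge m^{-2}$.

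For $0<\varepsilon\le1/2$ put $\Lambda=\log(m/\varepsilon)$. With a large absolute constant $C_0$, we use
$$\tau=\lceil C_0\Lambda m/s\rceil,\qquad r=\lceil C_0\Lambda\rceil,\qquad\sigma=\frac{\tau s\beta^2}{m\varepsilon},\qquad N=\lceil\sqrt{\sigma/\varepsilon}\,\rceil .$$

### C. A TOY EXAMPLE

On the four-cycle of [1, Sec. V-C], neighborhood access gives each node all functions but one. Any two functions are read by a common node, so a two-function chain is easy.

Instead, hide one direction for each subset $A\subseteq V$, and let $F_u$ reveal the direction of $A\cup\{u\}$ from that of $A$. No node can travel from $\emptyset$ to $V$ alone. Our task is to build such an obstacle for every graph under Assumption 1 while keeping the Lipschitz constants small.

## VI. CONVERGENCE ANALYSIS

A *flow* is a random directed path in a finite acyclic graph whose arcs are colored by $V$. Parallel arcs are allowed. The path runs from a set of start vertices to a disjoint set of end vertices. We keep only the arcs and vertices used with positive probability.

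The *load* $w_u(a)$ is the expected number of arcs of color $u$ on the path that are incident to vertex $a$. The *cost* of a load is the least $W$ for which there are masses $M(a)\ge0$ with
$$\sum_aM(a)\le W,\qquad\sum_a\frac{(m\,w_u(a))^2}{M(a)}\le W\quad\text{for every }u,\tag{2}$$
where $0/0=0$. The function $w^2/M$ is jointly convex and homogeneous of degree one. Hence cost is monotone, positively homogeneous and subadditive in the load.

Given the broadcast schedule, define *discovered sets* $D_j(t)$ as follows. The set $D_j(0)$ consists of all vertices reachable from the start vertices using colors in $S_j$. When $i$ broadcasts, each neighbor $j$ adds $D_i$ to $D_j$, and then adds everything reachable using colors in $S_j$.

**Lemma 1:** Suppose that a flow has cost at most $W$, and that with probability at least $3/4$ no $D_j(k)$ contains an end vertex. Then $\mathcal E(k)\ge GR/(8W)$ for the corresponding type of access.

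*Proof:* See Appendix A. □

A *gate* is a flow with one start and one end in which no directed path from start to end has all its colors in a single $S_j$.

**Lemma 2:** Let $|N[j]|\le s$ for all $j$ and $k\ge m\log m$. If there is a gate of cost at most $W$, then $\mathcal E(k)\ge c\,mGR/(sWk)$.

*Proof:* A *relay* is an increasing sequence of iterations whose consecutive broadcasters are adjacent. For $T=\lceil6ks/m\rceil$, a relay of length $T$ exists with probability at most
$$\binom kT(s/m)^{T-1}\le m2^{-T}\le1/4 .$$
Join $T$ copies of the gate in series, at cost at most $TW$.

Let $d_j(t)$ be the length of the longest relay up to time $t$ that ends at a neighbor of $j$. We claim that $D_j(t)$ lies within the first $d_j(t)$ copies, together with the part of the next copy reachable from its start using colors in $S_j$.

This set is closed under the colors in $S_j$, by the gate property. Moreover, $d_j(t)\ge d_i(t-1)+1$ when $j$ hears $i$ at time $t$. The claim follows by induction. If no relay has length $T$, the last end vertex is therefore undiscovered, and Lemma 1 applies. □

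**Lemma 3:** Under Assumption 1, there is a gate for $S_j=N[j]$ of cost at most $C\sqrt{sm/(m-s)}$.

*Proof:* See Appendix B. □

**Lemma 4:** Under Assumption 2, a given report fails to reach all nodes within its phase with probability at most $m^2e^{-s\tau/(200m)}$.

*Proof:* Let $I$ be the informed set during the second half, so $|I|\ge s$. Put $\Phi=m/|I|-1$. If an informed node with $a_i$ uninformed neighbors broadcasts, $\Phi$ drops by
$$\frac{ma_i}{|I|(|I|+a_i)}\ge\frac{ma_i}{2|I|^2}.$$
The spectral gap of the Laplacian is at least $s(1-\beta)$, so $\sum_{i\in I}a_i\ge s(1-\beta)|I|(m-|I|)/m$. Each iteration thus multiplies $\mathbb E\Phi$ by at most $1-s/(200m)$. Initially $\Phi\le m$, and $\Phi\ge1/m$ unless $I=V$. Markov's inequality completes the proof. □

**Lemma 5:** Under Assumption 2, let $x^\circ$ minimize $\Psi(x)=f(x)+\frac\sigma2\|x-z\|^2$ over $X$. Put $p_u^\circ=\nabla f_u(x^\circ)$ and $e(p)=\frac1m\sum_u\|p_u-p_u^\circ\|^2$. The table $p^+$ formed from all reports of one phase satisfies $\mathbb E\,e(p^+)\le e(p)/2$.

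*Proof:* Let
$$\xi_j=\frac1s\sum_{u\in N[j]}(p_u-p_u^\circ)-\frac1m\sum_u(p_u-p_u^\circ).$$
Then $\frac1m\sum_j\|\xi_j\|^2\le\beta^2e(p)$. The objective in (1) has gradient $\nabla\Psi(x^\circ)-\xi_j$ at $x^\circ$. The optimality conditions for $x^j$ and $x^\circ$, together with cocoercivity of each $\nabla f_u$, give
$$\frac\varepsilon s\sum_{u\in N[j]}\|\nabla f_u(x^j)-p_u^\circ\|^2\le\langle\xi_j,x^j-x^\circ\rangle-\sigma\|x^j-x^\circ\|^2\le\frac{\|\xi_j\|^2}{4\sigma}.$$
Bound the error of the replaced entries by the total error of all $\tau$ reports. Since the reporters are independent and uniform,
$$\mathbb E\,e(p^+)\le\Big[(1-s/m)^\tau+\frac{\tau s\beta^2}{4m\sigma\varepsilon}\Big]e(p)\le\frac{e(p)}2.\qquad\square$$

### A. MAIN RESULTS

**Theorem 6:** Under Assumption 1, for every $k\ge m\log m$,
$$\mathcal E_{\rm nbr}(k)\ge c\,\frac{\sqrt{m(m-s)}}{s^{3/2}}\,\frac{GR}k,\qquad\mathcal E_{\rm own}(k)\ge c\Big(\frac ms+\sqrt m\Big)\frac{GR}k .$$

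*Proof:* See Appendix C. □

**Theorem 7:** Under Assumption 2, for $0<\varepsilon\le1/2$, expected error $\varepsilon GR$ is attainable at every node within

- $C\,\frac ms\big(1+\beta\sqrt\Lambda/\varepsilon\big)\Lambda^2$ broadcasts with neighborhood access;
- $C\big(m+\Gamma_{\rm own}/\varepsilon\big)\Lambda^2$ broadcasts with own access.

*Proof:* See Appendix D. □

**Corollary 8:** Suppose that Assumption 2 holds with $\beta\le\gamma\sqrt{1/s-1/m}$, and let $\varepsilon\le c/m^3$. For either type of access, with the corresponding $\Gamma$, the least number of broadcasts needed for error $\varepsilon GR$ lies between $c\,\Gamma/\varepsilon$ and $C\gamma\Lambda^{5/2}\Gamma/\varepsilon$.

*Proof:* Since $\Gamma\ge1/m$, Theorem 6 shows that $\lceil m\log m\rceil$ broadcasts do not suffice. Applied to larger $k$, it gives the lower bound. The upper bound follows from Theorem 7, because $\gamma\ge1$, $\beta/\varepsilon\ge1$ and $\Gamma_{\rm own}/\varepsilon\ge m$. □

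**Remark 1:** Broadcasting subgradients, as FDDA does, is subject to the own-access bound. Under the hypotheses of Corollary 8, no choice of step sizes, memory or message contents can recover the gain described below.

## VII. CASE STUDY

### A. RANDOM REGULAR NETWORKS

For a uniformly random $d$-regular graph with $3\le d\le m/2$, all nontrivial adjacency eigenvalues are $O(\sqrt d)$ in absolute value, with probability tending to one [17], [18]. For fixed $d$ the bound is $2\sqrt{d-1}+o(1)$ [16]. For $d>m/2$, apply these results to the complement. The required bound is trivial if the complement has degree one or two.

Corollary 8 therefore holds with $\gamma=O(1)$ for almost all regular graphs of any degree $3\le d\le m-2$. Up to its logarithmic factors, the complexities are as follows.

| Range | Own access | Neighborhood access | Gain |
|---|---|---|---|
| $s\le\sqrt m$ | $m/(s\varepsilon)$ | $m/(s^{3/2}\varepsilon)$ | $\sqrt s$ |
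| $\sqrt m\le s\le m/2$ | $\sqrt m/\varepsilon$ | $m/(s^{3/2}\varepsilon)$ | $s^{3/2}/\sqrt m$ |
| $m/2\le s<m$ | $\sqrt m/\varepsilon$ | $\sqrt{m-s}/(m\varepsilon)$ | $m^{3/2}/\sqrt{m-s}$ |

With own access, raising the degree beyond $\sqrt m$ saves at most logarithmic factors. With neighborhood access, the savings continue throughout.

### B. ONE MISSING FUNCTION

Remove a perfect matching from the complete graph on an even number $m\ge4$ of nodes. Then $s=m-1$ and $\beta=1/(m-1)$. Neighborhood access becomes the number-on-the-forehead pattern of [19].

Up to logarithms, the complexity is $1/(m\varepsilon)$, against $\sqrt m/\varepsilon$ with own access. Withholding a single function from each node thus preserves the full $1/\varepsilon$ dependence.

## VIII. CONCLUSION

For Lipschitz convex problems in high dimension and at high accuracy, we determined the broadcast complexity of almost all regular networks, up to logarithms, both with and without access to neighbors' functions.

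The lower bounds allow arbitrary messages. The matching protocols use long messages and a common iteration counter, and we do not show that the same rates are possible with FDDA's two-vector messages. The logarithmic gaps remain open, as does the neighborhood-access bound for irregular graphs with $s>m/2$.

## APPENDIX A. PROOF OF LEMMA 1

**The instance.** Fix masses satisfying (2). They are positive on every vertex. Choose a uniformly random orthonormal family $(v_a)$ in $\mathbb R^n$, and put $\phi_a(x)=\langle x,v_a\rangle/\sqrt{M(a)}$.

Write the random path as $a_0,a_1,\dots$, with colors $c_1,c_2,\dots$ and at most $L$ arcs. Let $h=R/\sqrt W$ and $\eta=h/(4L+2)$. With the expectation taken over the path, define
$$H_u=m\,\mathbb E\Big[-\mathbf 1_{c_1=u}\,\phi_{a_0}+\sum_i\mathbf 1_{c_i=u}\,(\phi_{a_{i-1}}-\phi_{a_i}-2\eta)_+\Big].$$
Its slope along $v_a$ is at most $2mw_u(a)/\sqrt{M(a)}$ in absolute value. By (2), the convex function $H_u$ is $2\sqrt W$-Lipschitz. Set
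$$F_u(x)=\frac G{2\sqrt W}\inf\big\{H_u(y)+2\sqrt W\|x-y\|:\ \phi_a(y)\ge-\eta\text{ for all }a\big\}.\tag{3}$$
Then $F_u$ is convex and $G$-Lipschitz. It is at least $GH_u/(2\sqrt W)$, with equality on the constraint set of (3).

The point $h\sum_a\sqrt{M(a)}\,v_a$ lies in $X$. There every $\phi_a$ equals $h$, and $\frac1m\sum_uH_u=-h$. On the other hand, if $|\phi_a(x)|<\eta$ at all end vertices, telescoping gives
$$\frac1m\sum_uH_u(x)\ge-(2L+1)\eta=-h/2 .$$
Such an $x$ has error at least $GR/(4W)$.

**Locality.** Let $D$ contain the start vertices and be closed under arcs of color $u$. Define $F_u^D$ by deleting from (3) the arc terms with tail outside $D$ and the constraints for $a\notin D$. This function depends only on $(v_a)_{a\in D}$. We claim that
$$F_u(x)=F_u^D(x)\quad\text{whenever }|\phi_a(x)|<\eta\text{ for all }a\notin D.\tag{4}$$

Clearly $F_u\ge F_u^D$. Conversely, let $y$ be feasible for $F_u^D$. Let $y'$ agree with $y$ on the span of $(v_a)_{a\in D}$ and with $x$ on its orthogonal complement. Then $\|x-y'\|\le\|x-y\|$, and $y'$ is feasible in (3). The retained terms are unchanged. Each deleted term vanishes at $y'$, since its tail has $\phi<\eta$ and its head has $\phi\ge-\eta$.

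This proves (4). The condition on $x$ is open, so the subdifferentials agree too.

**The protocol.** Fix the schedule and the protocol's randomness. Consider an auxiliary run in which node $j$'s queries after iteration $t$ are answered using $F_u^{D_j(t)}$. By induction, its queries and output at that time depend only on $(v_a)_{a\in D_j(t)}$.

Given these vectors, any other $v_a$ is uniform on the unit sphere of a subspace of dimension at least $n-n_0$, where $n_0$ is the number of vertices. Hence $\mathbb E\langle x,v_a\rangle^2\le R^2/(n-n_0)$ for each such query or output $x$.

The number of these points is bounded independently of $n$. For large $n$, Markov's inequality and a union bound show that they all satisfy the condition in (4) with probability at least $3/4$. On that event the auxiliary and true runs coincide.

Every output therefore has error at least $GR/(4W)$ with probability at least $9/16$. Averaging over $(v_a)$ gives a fixed instance with expected error at least $GR/(8W)$. □

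## APPENDIX B. PROOF OF LEMMA 3

We give each node $j$ a counter for the colors in a set $Q_j$:

- If $s\le m/2$, let $Q_j=N[j]$ and $v=s$.
- Otherwise, let $Q_j=V\setminus N[j]$ and $v=m-s$.

Each color belongs to at most $v$ of these sets. Random initial counter values will conceal which color was used last, and this keeps the cost low.

### 1) Counter steps

Put $b=\lceil11\sqrt v\rceil$. On $\{1,\dots,2b-1\}$ define the distribution
$$\nu(x)=\min(x,2b-x)^2/Z,\qquad Z=(2b^3+b)/3 .$$
Call $2b-1$ the *top* value. Its probability is at most $3/(2b^3)$.

Let $\nu'$ be the image of $\nu$ under the capped increment $x\mapsto\min(x+1,2b-1)$. Each term $(\nu'(x)-\nu(x))^2/\nu(x)$ is at most $9/Z$ below the top and equals $16/Z$ at the top. Therefore $\sum_x\nu'(x)^2/\nu(x)\le1+48/b^2$.

Draw $y_0\sim\nu^{\otimes V}$. Let $J_u$ apply the capped increment to the coordinates $j$ with $u\in Q_j$. By independence of the coordinates,
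$$\sum_y\frac{\Pr(J_uy_0=y)^2}{\Pr(y_0=y)}\le(1+48/b^2)^v\le2.\tag{5}$$

Draw independent uniform colors $u_1,\dots,u_\ell$. Step $i$ is an arc of color $u_i$ from $(i-1,y_{i-1})$ to $(i,y_i)$, which increments the counters $j$ with $u_i\in Q_j$. We use either capped or ordinary increments. With ordinary increments, we count only the load on the event
$$E_1=\{\text{no counter that starts at the top is ever incremented}\}.$$

Let $\Theta$ be the random map that applies the first $i-1$ steps. Increments commute, so in both versions $y_{i-1}=\Theta(y_0)$ and, on the counted outcomes, $y_i=\Theta(J_{u_i}y_0)$.

Let $P$ be the law of $\Theta(y_0)$, and $q_u$ the law of $\Theta(J_uy_0)$. Since $\Theta$ is independent of $y_0$, the data-processing inequality and (5) give $\sum_yq_u(y)^2/P(y)\le2$. The load of step $i$ satisfies
$$mw_u(i-1,y)\le P(y),\qquad mw_u(i,y)\le q_u(y).$$
Placing mass $P(y)$ on both $(i-1,y)$ and $(i,y)$ shows that **each counter step costs at most 3**.

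A *free step* is an arc whose color is uniform and independent of everything else. It costs at most 2, with the laws of its endpoints as masses.

### 2) The case $s\le m/2$

Take a free step from the start to $(0,y_0)$, then $\ell=20b$ ordinary counter steps, then a free step to the end. We have
$$\Pr(E_1^c)\le\ell v\cdot\frac3{2b^3}=\frac{30v}{b^2}<\frac14 .$$
Let $E_2$ be the event that every counter is incremented fewer than $18b$ times. Using $\binom{20b}{2b}\le2^{10b}$ and $s/m\le1/2$,
$$\Pr(E_2^c)\le m\binom{20b}{2b}(s/m)^{18b}\le2s\,2^{-8b}<\frac14 .$$
Condition the path on $E_1\cap E_2$. The resulting flow costs at most $2(3\ell+4)=O(\sqrt s)$.

Every retained vertex $(\ell,y)$ has $y(j)<\ell$ for all $j$. A directed path with all colors in $N[j]$ would increment counter $j$ at every counter step, reaching a value above $\ell$. Hence the flow is a gate.

### 3) The case $s>m/2$

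Now $|Q_j|=v$, and each color lies in exactly $v$ sets. By Hall's theorem there is a permutation $\pi$ of $V$ with $\pi(j)\in Q_j$.

To *fill* from a set $A$ to a set $B\supset A$, add the elements of $B\setminus A$ in uniformly random order. Each $j$ is added along an arc of color $\pi(j)$.

*Claim.* Suppose that $(A,B)$ is random, that $|B\setminus A|\ge m/v$ always, and that $\Pr(j\in B\setminus A)\le3/v$ for all $j$. Then filling costs at most $12m/\sqrt v$.

To prove this, first fix $(A,B)$ and put $t=|B\setminus A|$. Let $P_i$ be the law of the set after $i$ additions, and give the heads of step $i$ the masses $\sqrt{m/i}\,P_i(a)$. For $j\in B\setminus A$, color $\pi(j)$ has load $P_i(a)/i$ at each head containing $j$. These heads have total probability $i/t$, so they contribute $m^{3/2}/(t\sqrt i)$ to the second sum in (2). Treat tails symmetrically, with $t-i+1$ in place of $i$.

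Summing over steps, the total mass is at most $4\sqrt{mt}$. The sum for color $\pi(j)$ is at most $4m^{3/2}t^{-1/2}\mathbf 1_{j\in B\setminus A}$. Now average the masses and loads over $(A,B)$, using joint convexity. Since $t\ge m/v$ and $\mathbb Et\le3m/v$, both sums are at most $12m/\sqrt v$. This proves the claim.

Let $\ell=\lceil4bm/v\rceil$, and write $\operatorname{top}(y)$ for the set of counters at the top. Let $Y$ be an independent uniform subset of $V$ of size $\lceil m/v\rceil$. The path has three stages, on disjoint vertex sets:

1. Fill from $\emptyset$ to $\operatorname{top}(y_0)\cup Y$.
2. Take a free step to $(0,y_0)$, followed by $\ell$ capped counter steps.
3. Take a free step to $\operatorname{top}(y_\ell)\setminus Y$, and fill up to $V$.

We have $\Pr(j\in Y)\le2/v$ and $\Pr(j\in\operatorname{top}(y_0))\le1/v$. The number of increments applied to counter $j$ is binomial with mean at least $4b$, so Chernoff's bound gives $\Pr(j\notin\operatorname{top}(y_\ell))\le e^{-b/2}\le1/v$. Both fillings add all of $Y$, so the claim applies to each. The total cost is at most
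$$24m/\sqrt v+3\ell+4=O(m/\sqrt v).$$

Call $j$ *marked* at a vertex if it belongs to the current set in stages 1 and 3, or to $\operatorname{top}(y)$ in stage 2. No node is marked at the start, and all are marked at the end. Node $j$ can become marked only along an arc with color in $Q_j=V\setminus N[j]$. Hence the flow is a gate.

In both cases the cost is $O(\sqrt{sm/(m-s)})$. □

## APPENDIX C. PROOF OF THEOREM 6

Lemmas 2 and 3 give the bound for neighborhood access.

For own access, split $V$ into two nearly equal parts. Take two steps in series, colored uniformly from the first and second part respectively. This is a gate of cost at most 9, so Lemma 2 gives the term $m/s$.

For the term $\sqrt m$, form $\lfloor m/2\rfloor$ disjoint pairs of nodes. Give each pair its own line of $K=\lceil12k/m\rceil+1$ arcs, colored alternately by its two members. The random path is a uniformly chosen line. Then $mw_u(a)\le3$ on the line of $u$, and $w_u=0$ elsewhere. Masses $3/\sqrt m$ show that the cost is at most $3(K+1)\sqrt m$.

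The farthest vertex of a line that has been broadcast advances only when a member of its pair broadcasts, and then by at most one. No node has discovered more than one vertex beyond it. The probability that some pair broadcasts at least $K-1$ times is at most
$$m\binom k{K-1}(2/m)^{K-1}\le m2^{-(K-1)}\le1/4 .$$
Lemma 1 now gives $\mathcal E_{\rm own}(k)\ge c\sqrt m\,GR/k$. The larger of the two bounds is at least half their sum. □

## APPENDIX D. PROOF OF THEOREM 7

Take $G=R=1$. It suffices to obtain error $O(\varepsilon)$ and then rescale $\varepsilon$. We first analyze ideal runs, in which all reports are delivered and local problems are solved exactly.

**Neighborhood access.** We use [14, Prop. 2] with zero smooth part and nonsmooth part $f$ restricted to $X$. It states that if each $x_t$ minimizes the corresponding $\Psi$ to within $\delta_t$, then
$$f(x_N)-\min_Xf\le\frac{2\sigma}{(N+1)^2}\Big(1+2\sum_{t\le N}t\sqrt{2\delta_t/\sigma}+\Big(2\sum_{t\le N}t^2\delta_t/\sigma\Big)^{1/2}\Big)^2 .$$
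For $\delta_t\le\sigma/(2N^4)$, this is at most $32\sigma/N^2\le32\varepsilon$.

Each inner loop starts with $e(0)\le1$, so Lemma 5 gives $\mathbb E\,e(p)\le2^{-r}$ at its end. Since $x^\circ=P_X(z-\bar p^\circ/\sigma)$, we have $\|x_t-x^\circ\|\le\sqrt{e(p)}/\sigma$. Also $\|z\|\le3$, so $\Psi$ is $(1+4\sigma)$-Lipschitz on $X$.

The quantities $\sigma$, $1/\sigma$ and $N$ are bounded by polynomials in $C_0$ and $m/\varepsilon$. For large $C_0$, Markov's inequality therefore gives $\delta_t\le\sigma/(2N^4)$ for all $t$, except with probability $\varepsilon$. The error never exceeds 2, so its expectation is $O(\varepsilon)$. The number of broadcasts is
$$2\tau rN=O\Big(\frac ms\big(1+\beta\sqrt\Lambda/\varepsilon\big)\Lambda^2\Big).$$

**Own access.** We use mini-batch Katyusha [15, Sec. 5]. It minimizes an average of $m$ convex $L$-smooth functions plus a $\mu$-strongly convex term with a known proximal map. It alternates full gradients with batches of $B\le m$ independent uniform indices. It reduces the expected error by a factor $\delta$ using
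$$O\big((m+B\sqrt{L/\mu}+\sqrt{mL/\mu})\log(1/\delta)\big)$$
component gradients.

Apply it to $f+\frac\varepsilon2\|x\|^2$ on $X$, with $L=1/\varepsilon$, $\mu=\delta=\varepsilon$ and $B=\lceil m/s\rceil$. A batch takes one phase, whose first $B$ broadcasters report their own gradients. A full gradient takes $\lceil C_0m\Lambda\rceil$ reporting iterations, followed by $\tau$ iterations of repetition. Some node fails to report during this time with probability at most $me^{-C_0\Lambda}$. The cost is $O(\Lambda)$ broadcasts per component gradient, which gives the stated total.

**Actual runs.** In both protocols, the number of reports is polynomial in $C_0$ and $m/\varepsilon$. By Lemma 4 and a union bound, for large $C_0$ all required reports are issued and delivered except with probability $\varepsilon$. Outputs are projected onto $X$, so failures add at most $2\varepsilon$ to the expected error.

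Finally, every local problem is strongly convex and Lipschitz on $X$, with constants independent of $n$. Projected subgradient steps solve it to any prescribed accuracy with a number of calls independent of $n$. For each schedule, the ideal run is a finite composition of maps whose Lipschitz constants are also independent of $n$. Sufficiently accurate local solutions therefore change the output by at most $\varepsilon$. □
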